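# Does LinUCB Need a Logarithm of the Horizon?

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that LinUCB with any constant width $\alpha>0$ has expected regret $O(\sqrt T)$ on smooth, strongly convex action sets, with no factor of $\log T$ or $\log\log T$. This settles a question of Ben Yahmed, Abeille, Janz and Calauzènes (2026). For an $M$-smooth, $m$-strongly convex set in $d$ dimensions, their optimised bound of order $\frac Mm d\sqrt{T\log T}$ becomes $O\big(\log(eM/m)\,d\sqrt T\big)$, at every horizon and uniformly over parameters of norm at most one. In particular, LinUCB with $\alpha=\sqrt d$ is minimax optimal on the Euclidean ball. The proof needs only a doubling property of the support function, which is weaker than their curvature condition and holds for every $\ell_q$ ball with $1<q<\infty$. This property is also necessary: every constant width gives $O(\sqrt T)$ regret, uniformly over the linear images of an action set, if and only if the set is doubling.

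## 1 Introduction

A stochastic linear bandit is specified by a known action set $\mathcal X$ and an unknown vector $\theta^\star\in\mathbb R^d$. Throughout, $\mathcal X$ is a compact subset of the Euclidean unit ball $\mathbb B_2^d$ whose convex hull contains a neighbourhood of the origin. Playing $x_t\in\mathcal X$ in round $t$ reveals $y_t=\langle\theta^\star,x_t\rangle+\eta_t$, where $\eta_t$ is sub-Gaussian noise. Performance is measured by the regret
$$
R_T:=\sum_{t=1}^Tr_t,\qquad r_t:=\max_{x\in\mathcal X}\langle\theta^\star,x-x_t\rangle .
$$

The algorithm $\alpha$-LinUCB has two inputs, a width $\alpha>0$ and a ridge parameter $\lambda_0>0$. It forms $V_t:=\lambda_0I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_t:=V_t^{-1}\sum_{s<t}x_sy_s$, and plays
$$
x_t\in\operatorname*{arg\,max}_{x\in\mathcal X}\Big\{\langle\hat\theta_t,x\rangle+\alpha\|x\|_{V_t^{-1}}\Big\},\tag{1}
$$
with ties broken measurably. Thus $x_t$ is an optimal action for some parameter in $\mathcal C_t(\alpha):=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\alpha\}$.

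The classical analysis takes $\alpha$ equal to a radius $\beta\asymp\sqrt{d\log T}$ at which these ellipsoids all contain $\theta^\star$ with high probability. It gives regret $O(d\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011). Ben Yahmed et al. (2026) showed that on an $M$-smooth, $m$-strongly convex action set any $\alpha>0$ may be used. With high probability, and up to iterated logarithms, they obtain
$$
R_T=O\Big(\frac Mm\,\frac{\alpha^2+\beta^2}{\alpha}\sqrt{dT}\Big).\tag{2}
$$
Since $\beta$ still appears, the best choice of $\alpha$ in (2) leaves a factor $\sqrt{\log T}$ above the $\Omega(d\sqrt T)$ lower bound. They leave open whether this factor can be removed for $\alpha$-LinUCB. *Does LinUCB need a logarithm of the horizon?*

It does not, and this holds on a larger class of action sets.

- *Regret without horizon logarithms.* We replace $\beta$ in (2) by a radius $b$ that does not depend on $T$, and we remove the iterated logarithms and the burn-in term (Theorem 1). The result holds for every $\alpha>0$, with high probability and in expectation. On the Euclidean ball, $\alpha=\sqrt d$ gives the minimax rate $O(d\sqrt T)$.

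- *Logarithmic dependence on curvature.* With a suitable constant width, the factor $M/m$ becomes $\log(eM/m)$ (Corollary 1).

- *A weaker geometric condition.* We assume only that doubling a perturbation of the parameter multiplies the resulting gain in value by a bounded factor. This covers all $\ell_q$ balls with $1<q<\infty$. In dimension at least two, the condition behind (2) covers only $q=2$.

We also prove a converse. If the doubling condition fails, then for every small $\alpha$ the ratio $\mathbb E R_T/\sqrt T$ is unbounded over the linear images of the action set (Theorem 3).

**Notation.** We put $[T]=\{1,\dots,T\}$, $a\vee b=\max\{a,b\}$, $\|u\|_V^2=u^\top Vu$ and
$$
S:=\|\theta^\star\|_2,\qquad w_t:=\|x_t\|_{V_t^{-1}},\qquad \beta_t:=\|\hat\theta_t-\theta^\star\|_{V_t}.
$$
So $\beta_t$ is the actual estimation error. The constants $C,c,C_0,C_1,C_2$ are positive and depend only on the exponent $p$ of Assumption 2. The unnumbered ones may change from line to line.

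## 2 Related work

The closest work is Ben Yahmed et al. (2026), whose curvature condition was introduced by Abeille et al. (2025) for Thompson sampling. From their "exploration engine" we borrow the observation that $\alpha w_t$ dominates the gain in value obtainable by moving $\hat\theta_t$ inside $\mathcal C_t(\alpha)$. They go on to bound the smallest eigenvalue of $V_t$ through a capped potential, on the standard confidence event. Our argument bounds the design and the estimation error together.

**Sharper analyses of LinUCB.** On the unit ball, with the estimate projected onto the sphere, Fan et al. (2025) bound the estimation error with $\log\log T$ in place of $\log T$. For widths growing with $T$, they also find the asymptotic spectrum of the design. Güçlü et al. (2026) prove $\sqrt t$ growth of the smallest eigenvalue on spherical action sets without using optimism, after an initialisation phase. Liu et al. (2026) identify the limiting design on finite action sets with small gaps, at the classical width.

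**Other algorithms without logarithmic factors.** Regret of order $d\sqrt T$ is attained by explicit exploration on strongly convex sets, with constants depending on $\theta^\star$ (Rusmevichientong and Tsitsiklis, 2010), and on ellipsoids (Zhang et al., 2025). On arbitrary compact sets it is attained by phased elimination (Wang, 2026) and by staged Gaussian sampling (Gopalan, 2026). These methods estimate from batches whose design does not depend on the noise in the batch. LinUCB has no such batches, and Wang asks whether an anytime algorithm without restarts can reach the same rate. Like Wang, we spend most of the failure probability on the last phase. Our gain function is similar to the even convex function with which Gopalan measures estimation error.

**Concentration under adaptive designs.** For general adaptive covariates, the logarithm in the self-normalised bound is unavoidable (Lattimore, 2023). It can be reduced by regularising at a lower bound on the design. This idea is used in system identification (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019) and in condition-number inequalities (Whitehouse et al., 2023; Janz, 2026). We use it too. The work lies in finding deterministic matrices that match the ill-conditioned design of LinUCB.

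## 3 Assumptions

We make one assumption on the noise and one on the action set.

**Stochasticity.** Let $(\mathcal F_t)$ be a filtration for which $x_t$ is $\mathcal F_{t-1}$-measurable and $\eta_t$ is $\mathcal F_t$-measurable.

**Assumption 1 (Sub-Gaussian noise).** For all $t\ge1$ and $u\in\mathbb R$, we have $\mathbb E[e^{u\eta_t}\mid\mathcal F_{t-1}]\le e^{\mu^2u^2/2}$.

**The geometry of the action set.** Let $J(\theta):=\max_{x\in\mathcal X}\langle\theta,x\rangle$. The *gain* of a perturbation $v$ at $\theta$ is
$$
\phi_\theta(v):=\max_\pm J(\theta\pm v)-J(\theta)=\max_{x\in\mathcal X}\big\{\langle\theta,x\rangle+|\langle v,x\rangle|\big\}-J(\theta).\tag{3}
$$
It is nonnegative, even and convex in $v$, and vanishes at $v=0$. For $s\ge1$, define the *doubling profile*
$$
K(s):=\inf\{k:\ \phi_\theta(sv)\le k\,\phi_\theta(v)\text{ for all }\theta,v\},\qquad\inf\emptyset=\infty .
$$
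The profile is nondecreasing and submultiplicative, and $K(1)=1$. By convexity, $K(s)\ge s$.

**Assumption 2 (Doubling action set).** There are $\kappa\ge1$ and $p\ge2$ such that $K(s)\le\kappa s^p$ for all $s\ge1$.

By submultiplicativity, such constants exist if and only if $K(2)<\infty$.

One further parameter will appear, only inside logarithms. Fix $D\ge1$ such that, for every $\theta$ and every $\epsilon>0$, some $H\succ0$ satisfies
$$
\{v:\|v\|_H\le1/D\}\subseteq\{v:\phi_\theta(v)\le\epsilon\}\subseteq\{v:\|v\|_H\le1\}.\tag{4}
$$
The middle set is a symmetric convex body, so $D=\sqrt d$ is always admissible (John, 1948). Neither $K$ nor the admissible values of $D$ change under an invertible linear map of $\mathcal X$.

The condition used for (2) is that $J^2$ is differentiable and that, for some norm $\|\cdot\|_*$ and all $\theta,v$,
$$
\frac m2\|v\|_*^2\le J^2(\theta+v)-J^2(\theta)-\langle\nabla J^2(\theta),v\rangle\le\frac M2\|v\|_*^2 .\tag{5}
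$$

**Proposition 1 (Examples).**

(a) *If (5) holds, we may take $p=2$, $\kappa=M/m$ and $D=2M/m$. For centred ellipsoids this gives $\kappa=1$ and $D=2$.*

(b) *For an $\ell_q$ ball with $1<q<\infty$, Assumption 2 holds with $p=2\vee\frac q{q-1}$ and with $\kappa$ depending only on $q$. If $q\ne2$ and $d\ge2$, then (5) fails.*

The proof is in Appendix A.1.

## 4 Main Results

Our only probabilistic tool is the following inequality. We will use the freedom to choose a matrix $W$ different from the algorithm's regulariser.

**Proposition 2 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let Assumption 1 hold, let $W\succ0$ be deterministic and let $\delta\in(0,1)$. Put $Z_t=\sum_{s<t}\eta_sx_s$ and $\bar W_t=W+\sum_{s<t}x_sx_s^\top$. With probability at least $1-\delta$, for all $t\ge1$,*
$$
\|Z_t\|^2_{\bar W_t^{-1}}\le\mu^2\Big(\log\frac{\det\bar W_t}{\det W}+2\log\frac1\delta\Big).
$$

With $C_0$ a sufficiently large constant, define
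$$
\begin{gathered}
\Gamma:=4\kappa D\Big(1+\frac1{\lambda_0}\Big)\Big(1+\frac{\mu\sqrt{d+\log(1/\delta)}+\sqrt{\lambda_0}S}{\alpha}\Big),\\
L:=\log\Gamma,\qquad b:=C_0\,\mu\sqrt{dL+\log(1/\delta)}+\sqrt{\lambda_0}S .
\end{gathered}\tag{6}
$$
None of these quantities depends on $T$, and $L\ge1$.

**Theorem 1 ($\alpha$-LinUCB regret).** *Let Assumptions 1 and 2 hold. For all $\alpha,\lambda_0>0$, $\theta^\star\in\mathbb R^d$, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
R_T\le C\,\alpha\,K\Big(1\vee\frac b\alpha\Big)\sqrt{dTL}+4dS\log_2\Big(\frac2{\lambda_0}\Big)\mathbf 1\{\lambda_0<1\}.
$$

Under (5) and with $\lambda_0\ge1$, the theorem gives
$$
R_T\le C\Big(\alpha+\frac Mm\,\frac{b^2}\alpha\,\mathbf 1\{b>\alpha\}\Big)\sqrt{dTL}
$$
with absolute constants. The factor $\sqrt L$ has a counterpart in (2), whose suppressed factor contains logarithms of $d$, $M/m$ and $\beta/\alpha$. The proof of (2) also has an additive burn-in term that diverges as $\theta^\star\to0$. No such term arises here.

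The algorithm does not use $\delta$, so the tail bound can be integrated.

**Corollary 1 (Expected regret).** *Let Assumptions 1 and 2 hold and let $\lambda_0\ge1$. Let $L_0$ be the value of $L$ at $\delta=1$, and put $\Lambda:=\log(e\kappa D)$. The following hold for all $T\ge1$.*

(a) *For every $\alpha>0$,*
$$
\mathbb E R_T\le C\Big(\alpha+\kappa\,\frac{(\mu\sqrt{dL_0}+\sqrt{\lambda_0}S)^p}{\alpha^{p-1}}\Big)\sqrt{dTL_0}.
$$

(b) *If $\alpha\ge C_2(\mu\sqrt{d\Lambda}+\sqrt{\lambda_0}S)$, then $\mathbb E R_T\le C\alpha\sqrt{dT\Lambda}$.*

For $\mu=\lambda_0=1$ and $S\le1$, we obtain the following rates.

| Action set | Width $\alpha$ | Bound on $\mathbb E R_T$ |
|---|---|---|
| Ball or centred ellipsoid | $\sqrt d$ | $O(d\sqrt T)$ |
| Condition (5) | of order $\sqrt{d\log(eM/m)}$ | $O(\log(eM/m)\,d\sqrt T)$ |
| $\ell_q$ ball scaled into $\mathbb B_2^d$, $1<q<\infty$ | of order $\sqrt{d\log(ed)}$ | $O_q(\log(ed)\,d\sqrt T)$ |

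On the unit ball, for $T\ge d^2$, every algorithm has worst-case expected regret $\Omega(d\sqrt T)$ (Lattimore and Szepesvári, 2020, Theorem 24.2). So the first row is optimal. The next result shows that the improvement requires a width below the classical one.

**Proposition 3 (Large widths).** *Let $\mathcal X=\mathbb B_2^d$ with $d\ge2$, let $\lambda_0=1$ and $S>0$, and let Assumption 1 hold. If $\alpha\ge\mu\sqrt d+S$ and $T\ge Cd\alpha^2/S^2$, then*
$$
c\,\alpha\sqrt{dT}\le\mathbb E R_T\le C\alpha\sqrt{dT}.
$$

Hence at $\alpha=\beta$ the factor $\sqrt{\log T}$ in (2) is really present. This agrees with the eigenvalue asymptotics of Fan et al. (2025).

Theorem 1 rests on the following description of a run of the algorithm. After an initial segment of small regret, neither the estimation error nor the growth of the log-determinant involves $T$.

**Theorem 2 (Localisation).** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$ there is a random integer $0\le\tau\le T/2$ such that*

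(i) $R_\tau\le\alpha\sqrt{dT}$;

(ii) $\beta_t\le b$ *for all* $\tau<t\le T$;

(iii) $\sum_{t=\tau+1}^T\log(1+w_t^2)\le CdL$.

## 5 Proof sketch

Appendices B and C contain the full proofs of Theorems 2 and 1. Here we describe how the two arguments work.

### 5.1 Localisation

We measure progress by the gain that the algorithm's ellipsoid would offer if it were centred at the true parameter:
$$
g_t:=\max_{\|v\|_{V_t}\le\alpha}\phi_{\theta^\star}(v)=\max_{x\in\mathcal X}\big\{\langle\theta^\star,x\rangle+\alpha\|x\|_{V_t^{-1}}\big\}-J(\theta^\star).\tag{7}
$$
This is nonincreasing in $t$. We fix geometric levels $\epsilon_0<\epsilon_1<\cdots$, with $\epsilon_0$ of order $T^{-1/2}$, and split the rounds into phases according to the level of $g_t$. Phase $0$ comes last.

*Step 1.* In phase $j$, the ellipsoid $\{\|v\|_{V_t}\le\alpha\}$ lies inside the deterministic set $\{\phi_{\theta^\star}\le\epsilon_j\}$. Hence $V_t\succeq W_j/2$ for a deterministic matrix $W_j$, which we use in Proposition 2. The estimation error is then controlled by $\ell_j$, the log-determinant per dimension of the design relative to $W_j$.

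*Step 2.* Doubling gives the pathwise inequality
$$
r_t+g_t\le2K(1+\beta_t/\alpha)\,\alpha w_t .
$$
Let the *energy* $E_j$ be the sum of $(r_t+g_t)^2$ over phase $j$, divided by $\alpha^2d$. By Step 1, $E_j$ is at most polynomial in $\ell_j$ and $j$.

*Step 3.* Conversely, actions of small regret are short in the norm of $W_j^{-1}$. A second use of doubling discounts the earlier phases geometrically. For $j\ge1$ we get
$$
e^{\ell_j-1}\le1+\Gamma^p\sum_{i\ge j}4^{j-i}E_i\le1+\Gamma^{3p}\sum_{i\ge j}4^{j-i}(i+1)^p\ell_i^{p+1}.
$$
The left side is exponential and the right side is polynomial, which forces $\ell_j\le C(j+1)L$. Phase $0$ is similar. The number of phases plays no role, and the geometric constants enter $\ell_j$ only through their logarithms.

### 5.2 From localisation to regret

Doubling also gives $r_t\le2K(1\vee\beta_t/\alpha)\,\alpha w_t$. When $\beta_t\le\alpha$, this is the usual consequence of optimism. When $\beta_t>\alpha$, the profile $K$ bounds the cost of the invalid ellipsoid. For $\lambda_0\ge1$, Theorem 2 and Cauchy–Schwarz then yield
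$$
R_T\le\alpha\sqrt{dT}+2\alpha K(1\vee b/\alpha)\sum_{\tau<t\le T}w_t\le C\alpha K(1\vee b/\alpha)\sqrt{dTL}.
$$

## 6 Doubling matters: a converse

Ben Yahmed et al. (2026) exhibit a polygon on which small widths give linear regret, and they make no claim that their curvature condition is necessary. We show that every non-doubling set has bad instances. Since our upper bounds hold uniformly over linear images of $\mathcal X$, we state the converse over the same family. Let
$$
\sigma:=\max_{\theta\ne0}\frac{J(-\theta)}{J(\theta)}\in[1,\infty),\qquad c_\sigma:=10^{-6}\sigma^{-4}.
$$
For symmetric sets, $\sigma=1$.

**Theorem 3 (Lower bound).** *Let $\lambda_0=1$, $0<\alpha\le c_\sigma$ and $1/c_\sigma\le k<K(2)$, where $K(2)=\infty$ is allowed. There exist an invertible matrix $A$ with $A\mathcal X\subseteq\mathbb B_2^d$, a parameter with $\|\theta^\star\|_2\le1$, a $1$-sub-Gaussian noise process and a horizon $T$ such that $\alpha$-LinUCB on $A\mathcal X$ satisfies*
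$$
\mathbb P\big(R_T\ge c_\sigma k\sqrt T\big)\ge\tfrac12 .
$$

The proof is in Appendix A.2. For $\lambda_0=1$, let $\mathcal W(\alpha)$ be the supremum of $\mathbb E R_T/\sqrt T$ over all matrices, parameters, noise processes and horizons of the kind in Theorem 3. Corollary 1(a) and Theorem 3 give a dichotomy.

**Corollary 2 (Characterisation).** *If $\mathcal X$ is doubling, then $\mathcal W(\alpha)<\infty$ for every $\alpha>0$. Otherwise $\mathcal W(\alpha)=\infty$ for every $0<\alpha\le c_\sigma$.*

## Conclusion

On doubling action sets, LinUCB with any constant width has regret $O(\sqrt T)$, and on the Euclidean ball the width $\sqrt d$ is minimax optimal. The algorithm needs neither restarts nor knowledge of the horizon. Doubling is exactly the condition under which the $O(\sqrt T)$ guarantee holds for all widths, uniformly over linear images.

We have not shown that the power of $1/\alpha$ in Corollary 1(a), or the factor $\log(e\kappa D)$, is optimal. Our converse also chooses the linear image and the noise. A characterisation for one fixed set under Gaussian noise remains open.

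## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille, D. Janz and C. Pike-Burke. When and why randomised exploration works (in linear bandits). *ALT*, 2025.

A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

W. Fan, K. Tan and Y. Wei. Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222, 2025.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

A. Güçlü, S. Bose and J. R. Birge. A unified optimism-agnostic framework for linear bandits over spherical action sets. arXiv:2609.32149, 2026.

D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

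T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Y. Liu, V. Y. F. Tan and Y. Xu. Sampling allocation of LinUCB: Optimal design limits in the small-gap regime. arXiv:2610.06213, 2026.

P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2):395–411, 2010.

T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.

M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.

K. Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.

J. Whitehouse, Z. S. Wu and A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100, 2023.

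R. Zhang, H. Hadiji and R. Combes. Linear bandits on ellipsoids: Minimax optimal algorithms. *COLT*, 2025.

## A Further properties of the action set

### A.1 Proof of Proposition 1

Both examples follow from one criterion.

**Lemma 1.** *Let $n,p,\kappa\ge1$, and suppose that $F=J^n$ is differentiable. Suppose that for each $\theta$ there is an even function $N_\theta\ge0$ such that, for all $v$ and all $s\ge1$,*
$$
N_\theta(v)\le F(\theta+v)-F(\theta)-\langle\nabla F(\theta),v\rangle\le\kappa N_\theta(v),\qquad N_\theta(sv)\le s^pN_\theta(v).
$$
*Then $K(s)\le\kappa s^p$.*

*Proof.* Fix $\theta$ and put $\chi(v)=\max_\pm F(\theta\pm v)-F(\theta)$. Since $N_\theta$ is even,
$$
|\langle\nabla F(\theta),v\rangle|+N_\theta(v)\le\chi(v)\le|\langle\nabla F(\theta),v\rangle|+\kappa N_\theta(v).\tag{8}
$$
Hence $\chi(sv)\le\kappa s^p\chi(v)$. Now $\phi_\theta=f\circ\chi$, where $f(u)=(F(\theta)+u)^{1/n}-J(\theta)$ is concave and increasing with $f(0)=0$. Therefore $\phi_\theta(sv)\le f(\kappa s^p\chi(v))\le\kappa s^p\phi_\theta(v)$. ∎

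*Proof of (a).* Apply Lemma 1 with $n=p=2$, $\kappa=M/m$ and $N_\theta(v)=\frac m2\|v\|_*^2$.

To bound $D$, we use an observation of Ben Yahmed et al. (2026). By Alexandrov's theorem, the convex function $J^2$ has a second-order expansion at some point. By (5), its Hessian $P$ there satisfies $m\|v\|_*^2\le\|v\|_P^2\le M\|v\|_*^2$.

Fix $\theta$ and $\epsilon>0$, and put $\epsilon'=(J(\theta)+\epsilon)^2-J(\theta)^2$. Then $\phi_\theta(v)\le\epsilon$ if and only if $\chi(v)\le\epsilon'$. Define
$$
u_1=\frac{|\langle\nabla J^2(\theta),v\rangle|}{\epsilon'},\qquad u_2=\frac{\|v\|_P^2}{2\kappa\epsilon'},\qquad\|v\|_H^2:=u_1^2+u_2 .
$$
By (8), $u_1+u_2\le\chi(v)/\epsilon'\le u_1+\kappa^2u_2$. So $\chi(v)\le\epsilon'$ implies $\|v\|_H\le1$. Also $\|v\|_H\le1/(2\kappa)$ implies $\chi(v)/\epsilon'\le\frac12+\frac14$. This proves (4) with $D=2\kappa$. For a centred ellipsoid, $J^2$ is a quadratic form, and (5) holds with $\|\cdot\|_*=J$ and $m=M=2$.

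*Proof of (b).* By linear invariance, take $J=\|\cdot\|_n$ with $n=q/(q-1)$. For real $a$ and $u\ne0$, consider
$$
\frac{|a+u|^n-|a|^n-n\operatorname{sign}(a)|a|^{n-1}u}{(|a|+|u|)^{n-2}u^2}.
$$
This ratio is positive, continuous and homogeneous of degree zero. On $\{|a|+|u|=1\}$ it extends continuously to $u=0$, with value $n(n-1)/2$. By compactness it lies in an interval $[k_1,k_2]\subset(0,\infty)$ depending only on $q$. Lemma 1 applies with
$$
N_\theta(v)=k_1\sum_{i:\,v_i\ne0}(|\theta_i|+|v_i|)^{n-2}v_i^2,\qquad\kappa=k_2/k_1,\qquad p=2\vee n .
$$
Finally, at $\theta=e_1$ and $v=ue_2$, the middle term of (5) is asymptotic to $\frac2n|u|^n$ as $u\to0$. This is incompatible with (5) unless $n=2$. ∎

### A.2 Proof of Theorem 3

*Step 1: a pair at which the gain jumps.* Since $k<K(2)$, there are $\theta,v$ with $\phi_\theta(2v)>k\phi_\theta(v)$. Put $\epsilon=\phi_\theta(2v)/k>0$. After changing the sign of $v$ if necessary,
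$$
\phi_\theta(v)\le\epsilon,\qquad J(\theta+2v)=J(\theta)+k\epsilon .
$$
Subadditivity of $J$ gives
$$
k\epsilon\le2J(v)\le2J(\theta+v)+2J(-\theta)\le2\epsilon+4\sigma J(\theta).
$$
As $k\ge4$, this implies $k\epsilon\le8\sigma J(\theta)$. Rescale $\theta,v,\epsilon$ together so that $J(\theta)=1$. Then $\epsilon\le8\sigma/k\le1$.

The vectors $\theta$ and $v$ are linearly independent. Indeed, $v=u\theta$ would give $|u|\le\epsilon$ and $k\epsilon\le2J(v)\le2\sigma|u|$, contradicting $k>2\sigma$.

For $x\in\mathcal X$, put $\Delta(x)=1-\langle\theta,x\rangle\in[0,1+\sigma]$. By (3),
$$
|\langle v,x\rangle|\le\epsilon+\Delta(x)\le3\sigma.\tag{9}
$$

*Step 2: the instance.* Set
$$
a=\frac1{2\sigma},\qquad a'=\frac{a^3}{20},\qquad h=\frac{a'}{3a},\qquad\gamma=\frac{a^2}4,\qquad T=\Big\lfloor\Big(\frac a{128\epsilon}\Big)^2\Big\rfloor .
$$
Since $a/(128\epsilon)\ge k/(2048\sigma^2)\ge2$, we have $T\ge4$ and $a/256\le\epsilon\sqrt T\le a/128$. Also $\alpha\le c_\sigma\le h\gamma/8$.

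Let the first two rows of $A$ be $a\theta^\top$ and $a'v^\top$. Complete them to an invertible matrix, with the other rows so small that the last $d-2$ coordinates of $Ax$ have norm at most $a'\epsilon$ for all $x\in\mathcal X$. For a vector $u$, write $u^\parallel$ for its first coordinate and $u^\perp$ for the remaining ones. Then
$$
|(Ax)^\parallel|\le\tfrac12,\qquad\|(Ax)^\perp\|_2\le a'(2\epsilon+\Delta(x))\le4\sigma a'=\frac{a^2}{10},\tag{10}
$$
so $A\mathcal X\subseteq\mathbb B_2^d$. Take $\theta^\star=he_1+\frac23e_2$. It has norm at most one, and
$$
\langle\theta^\star,Ax\rangle=\tfrac{a'}3\langle\theta+2v,x\rangle .
$$

Write the actions played as $\tilde x_t=Ax_t$ with $x_t\in\mathcal X$. Let $\eta_1=\pm\frac23a'\langle v,x_1\rangle$ with an independent fair sign, and let $\eta_t=0$ for $t\ge2$. This noise is conditionally symmetric and bounded by one, hence $1$-sub-Gaussian. The rewards are
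$$
y_t=h\tilde x_t^\parallel+\zeta_t,\qquad\zeta_t:=\tfrac23a'\langle v,x_t\rangle+\eta_t .
$$
From now on we work on the event $\{\zeta_1=0\}$, which has probability at least $\frac12$.

*Step 3: parameters near the first axis select actions with $\Delta\le\epsilon$.* Suppose that $\vartheta^\parallel>0$ and $\|\vartheta^\perp\|_2\le\vartheta^\parallel$, and let $x$ maximise $\langle\vartheta,Ax\rangle$. Comparing $x$ with an action for which $\Delta=0$, and using (10), gives
$$
a-2a'\epsilon\le a(1-\Delta(x))+a'(2\epsilon+\Delta(x)).
$$
Thus $(a-a')\Delta(x)\le4a'\epsilon$. As $a'\le a/5$, we get $\Delta(x)\le\epsilon$.

*Step 4: the ellipsoid stays near the first axis.* We show by induction that $\Delta(x_t)\le\epsilon$ for $2\le t\le T$. Fix such a $t$ and assume the claim for $2\le s<t$. For those $s$, (9) and (10) give $\|\tilde x_s^\perp\|_2\le3a'\epsilon$ and $|\zeta_s|\le4ha\epsilon$. Hence
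$$
\sum_{s<t}\|\tilde x_s^\perp\|_2^2\le(4\sigma a')^2+9a'^2\epsilon^2T\le(5\sigma a')^2=\Big(\frac\gamma2\Big)^2,\qquad\sum_{s<t}\zeta_s^2\le\Big(\frac{h\gamma}8\Big)^2.\tag{11}
$$
With $u=V_t^{-1}e_1$, the ridge estimate is
$$
\hat\theta_t=h(e_1-u)+V_t^{-1}\sum_{s<t}\tilde x_s\zeta_s .
$$
The last term has $V_t$-norm at most $(\sum_{s<t}\zeta_s^2)^{1/2}\le h\gamma/8$. Since $V_t\succeq I$ and $\alpha\le h\gamma/8$, every $\vartheta\in\mathcal C_t(\alpha)$ lies within Euclidean distance $h\gamma/4$ of $h(e_1-u)$.

By (1), the first action maximises the Euclidean norm on $A\mathcal X$, so $\|\tilde x_1\|_2\ge a$. Then (10) gives $(\tilde x_1^\parallel)^2\ge a^2/2$, and therefore
$$
u^\parallel\le e_1^\top V_2^{-1}e_1=1-\frac{(\tilde x_1^\parallel)^2}{1+\|\tilde x_1\|_2^2}\le1-\gamma .
$$
The identity $V_tu=e_1$ gives $u^\perp=-\sum_{s<t}\tilde x_s^\perp\langle\tilde x_s,u\rangle$. Moreover, $\sum_{s<t}\langle\tilde x_s,u\rangle^2\le\|u\|_{V_t}^2=u^\parallel\le1$. By Cauchy–Schwarz and (11), $\|u^\perp\|_2\le\gamma/2$.

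Every $\vartheta\in\mathcal C_t(\alpha)$ thus satisfies $\vartheta^\parallel\ge\frac34h\gamma\ge\|\vartheta^\perp\|_2$. The action $\tilde x_t$ is optimal for one such $\vartheta$, so Step 3 completes the induction.

*Step 5: regret.* For $2\le t\le T$, we have $\langle\theta+2v,x_t\rangle\le1+4\epsilon$ by (9). Hence $r_t\ge\frac{a'}3(k-4)\epsilon\ge a'k\epsilon/6$, and
$$
R_T\ge\frac{a'k\epsilon T}{12}\ge\frac{aa'}{3072}\,k\sqrt T=\frac{k\sqrt T}{983040\,\sigma^4}\ge c_\sigma k\sqrt T.\qquad∎
$$

## B Localisation

Assumptions 1 and 2 are in force throughout this appendix.

### B.1 A bound for one round

**Lemma 2.** *In every round, deterministically,*

(a) $r_t\le2K(1\vee\beta_t/\alpha)\,\alpha w_t$;

(b) $r_t+g_t\le2K(1+\beta_t/\alpha)\,\alpha w_t$.

*Proof.* For $a\ge0$, put
$$
\psi(a):=\max_{x\in\mathcal X}\big\{\langle\hat\theta_t,x\rangle+a\|x\|_{V_t^{-1}}\big\}-J(\hat\theta_t)=\max_{\|v\|_{V_t}\le a}\phi_{\hat\theta_t}(v).
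$$
The second expression shows that $\psi(s\alpha)\le K(s)\psi(\alpha)$ for $s\ge1$. By (1),
$$
\psi(\alpha)=\langle\hat\theta_t,x_t\rangle+\alpha w_t-J(\hat\theta_t)\le\alpha w_t .
$$
For every $x$ we have $|\langle\hat\theta_t-\theta^\star,x\rangle|\le\beta_t\|x\|_{V_t^{-1}}$. In particular,
$$
\langle\theta^\star,x_t\rangle\ge J(\hat\theta_t)+\psi(\alpha)-(\alpha+\beta_t)w_t .
$$
So for any $s\ge1\vee\beta_t/\alpha$, using $K(s)\ge s$,
$$
J(\hat\theta_t)+\psi(s\alpha)-\langle\theta^\star,x_t\rangle\le(K(s)-1)\psi(\alpha)+(1+s)\alpha w_t\le2K(s)\,\alpha w_t .
$$
For (a), take $s=1\vee\beta_t/\alpha$ and note that $J(\theta^\star)\le J(\hat\theta_t)+\psi(s\alpha)$. For (b), take $s=1+\beta_t/\alpha$ and note that (7) gives $J(\theta^\star)+g_t\le J(\hat\theta_t)+\psi(s\alpha)$. ∎

### B.2 Phases and reference matrices

Fix $T$ and $\delta$, and put $z=\log(1/\delta)$. Let $C_1\ge2$ be a constant, to be chosen in Lemma 5. Define
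$$
Q:=\kappa2^p\ge4,\qquad U:=C_1\Gamma^{4p},\qquad\epsilon_j:=Q^j\,U\alpha\sqrt{d/T}\quad(j\ge0).
$$
Let $B_j:=\{v:\phi_{\theta^\star}(v)\le\epsilon_j\}$. Since $K(2)\le Q$,
$$
2B_j\subseteq B_{j+1}.\tag{12}
$$
Choose $H_j\succ0$ satisfying (4) for $B_j$, and set $W_j:=\lambda_0I+\alpha^2H_j$. These matrices depend on $\theta^\star$, but they are not random.

The phases are
$$
I_0:=\{t\in[T]:g_t\le\epsilon_0\},\qquad I_j:=\{t\in[T]:\epsilon_{j-1}<g_t\le\epsilon_j\}\quad(j\ge1).
$$
As $g_t$ is nonincreasing, they partition $[T]$ into possibly empty intervals, which occur in decreasing order of $j$. Define
$$
\Sigma_j:=\sum_{i\ge j}\sum_{t\in I_i}x_tx_t^\top,\qquad
\ell_j:=1+\frac1d\log\frac{\det(W_j+\Sigma_j)}{\det W_j},\qquad
E_j:=\frac1{\alpha^2d}\sum_{t\in I_j}(r_t+g_t)^2 .
$$
We have $\ell_j\ge1$, with equality for all large $j$.

Apply Proposition 2 to each $W_j$ with failure probability $\delta e^{-j-1}$. This gives an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $j\ge0$ and $t\ge1$,
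$$
\|Z_t\|^2_{(V_t+\alpha^2H_j)^{-1}}\le\mu^2\Big(\log\frac{\det(V_t+\alpha^2H_j)}{\det W_j}+2(z+j+1)\Big).\tag{13}
$$
The rest of the argument is deterministic on $\mathcal E$.

### B.3 Energy and volume

**Lemma 3 (Volume controls energy).** *On $\mathcal E$, for every $j\ge0$,*

(a) $\sum_{t\in I_j}\log(1+w_t^2)\le d\ell_j$;

(b) $\beta_t\le\mu\sqrt{2d\ell_j+4(z+j+1)}+\sqrt{\lambda_0}S$ *for all* $t\in I_j$;

(c) $E_j\le\Gamma^{2p}(j+1)^p\ell_j^{p+1}$.

*Proof.* We may assume that $I_j=\{t',\dots,t''\}$ is nonempty. For $t\in I_j$, the inequality $g_t\le\epsilon_j$ and (4) give
$$
\{v:\|v\|_{V_t}\le\alpha\}\subseteq B_j\subseteq\{v:\|v\|_{H_j}\le1\}.
$$
That is, $\alpha^2H_j\preceq V_t$. Consequently,
$$
W_j\preceq V_t+\alpha^2H_j\preceq2V_t,\qquad V_t+\alpha^2H_j\preceq W_j+\Sigma_j.\tag{14}
$$

(a) By the matrix determinant lemma, the sum equals $\log(\det V_{t''+1}/\det V_{t'})$. Here $V_{t''+1}=\lambda_0I+\Sigma_j\preceq W_j+\Sigma_j$ and $V_{t'}\succeq W_j/2$. So the sum is at most $d(\ell_j-1)+d\log2\le d\ell_j$.

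(b) Since $\hat\theta_t-\theta^\star=V_t^{-1}(Z_t-\lambda_0\theta^\star)$, we have $\beta_t\le\|Z_t\|_{V_t^{-1}}+\sqrt{\lambda_0}S$. By (13) and (14),
$$
\|Z_t\|_{V_t^{-1}}^2\le2\|Z_t\|^2_{(V_t+\alpha^2H_j)^{-1}}\le\mu^2\big(2d\ell_j+4(z+j+1)\big).
$$

(c) Put $\rho=1+(\mu\sqrt{d+z}+\sqrt{\lambda_0}S)/\alpha$. Since $2d\ell_j+4(z+j+1)\le6(d+z)(j+1)\ell_j$, part (b) gives $1+\beta_t/\alpha\le\rho\sqrt{6(j+1)\ell_j}$. By Lemma 2(b),
$$
(r_t+g_t)^2\le4\kappa^2\rho^{2p}\big(6(j+1)\ell_j\big)^p\alpha^2w_t^2 .
$$
Since $w_t^2\le1/\lambda_0$, we also have
$$
w_t^2\le(1+w_t^2)\log(1+w_t^2)\le(1+1/\lambda_0)\log(1+w_t^2).
$$
Sum over $I_j$ using (a), and note that $4\cdot6^p\kappa^2(1+1/\lambda_0)\rho^{2p}\le\Gamma^{2p}$. ∎

**Lemma 4 (Energy controls volume).** *For every $j\ge0$,*
$$
e^{\ell_j-1}\le1+\Gamma^p\sum_{i\ge j}4^{j-i}E_i+2D^2U^2\,\mathbf 1\{j=0\}.
$$

*Proof.* Let $i\ge j$ and $t\in I_i$. By (3), every $v\in B_i$ satisfies $|\langle v,x_t\rangle|\le r_t+\epsilon_i$. By (4) and (12),
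$$
\{v:\|v\|_{H_j}\le1\}\subseteq DB_j\subseteq D\,2^{j-i}B_i .
$$
Hence $\|x_t\|_{H_j^{-1}}\le D2^{j-i}(r_t+\epsilon_i)$. As $W_j\succeq\alpha^2H_j$,
$$
\|x_t\|^2_{W_j^{-1}}\le\frac{D^24^{j-i}}{\alpha^2}(r_t+\epsilon_i)^2 .
$$
If $i\ge1$, then $\epsilon_i<Qg_t$, so $(r_t+\epsilon_i)^2\le Q^2(r_t+g_t)^2$. If $i=0$, then $(r_t+\epsilon_0)^2\le Q^2(r_t+g_t)^2+2\epsilon_0^2$. Summing, and using $T\epsilon_0^2=\alpha^2dU^2$, we get
$$
\frac1d\operatorname{tr}(W_j^{-1}\Sigma_j)\le D^2Q^2\sum_{i\ge j}4^{j-i}E_i+2D^2U^2\,\mathbf 1\{j=0\}.
$$
The arithmetic–geometric mean inequality, applied to the eigenvalues of $I+W_j^{-1/2}\Sigma_jW_j^{-1/2}$, gives $e^{\ell_j-1}\le1+\frac1d\operatorname{tr}(W_j^{-1}\Sigma_j)$. Finally, $D^2Q^2=4^p\kappa^2D^2\le\Gamma^p$ because $p\ge2$. ∎

### B.4 Solving the recursion

We use the following elementary fact, which holds because $y^ne^{-y/2}$ is bounded on $[1,\infty)$:
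$$
y\ge1\ \text{ and }\ e^y\le a\,y^n\quad\Longrightarrow\quad y\le2\log a+O_n(1).\tag{15}
$$

**Lemma 5.** *The constant $C_1$ can be chosen, depending only on $p$, so that on $\mathcal E$*
$$
\sum_{j\ge1}4^{1-j}E_j\le U\qquad\text{and}\qquad\ell_0\le CL .
$$

*Proof.* For $j\ge1$, the inequalities of Lemmas 3(c) and 4 do not contain $U$. The constants in the first half of this proof are therefore independent of $C_1$.

Let $u=\max_{i\ge1}\ell_i/(i+1)$. We have $u\ge\frac12$, and the maximum is attained at some $j\ge1$ because $\ell_i=1$ for large $i$. By Lemma 3(c),
$$
E_i\le\Gamma^{2p}u^{p+1}(i+1)^{2p+1}\qquad(i\ge1).\tag{16}
$$
For $i\ge j$, use $u^{p+1}\le2^pu^{2p+1}$, $\,i+1\le(j+1)(i-j+1)$ and $u(j+1)=\ell_j$. This gives
$$
E_i\le2^p\,\Gamma^{2p}\,\ell_j^{2p+1}(i-j+1)^{2p+1}.
$$
The series $\sum_{n\ge0}4^{-n}(n+1)^{2p+1}$ converges, so Lemma 4 yields $e^{\ell_j}\le C\Gamma^{3p}\ell_j^{2p+1}$. By (15), $u\le\ell_j\le CL$. Substituting in (16) and using $L\le\Gamma$, we find
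$$
\sum_{i\ge1}4^{1-i}E_i\le C\Gamma^{2p}L^{p+1}\le C\Gamma^{4p}.
$$
Take $C_1$ to be the larger of $2$ and this last constant. The first claim follows.

For $j=0$, Lemmas 3(c) and 4 now give
$$
e^{\ell_0-1}\le1+\Gamma^{3p}\ell_0^{p+1}+\Gamma^pU+2D^2U^2\le C\Gamma^{9p}\ell_0^{p+1}.
$$
By (15), $\ell_0\le CL$. ∎

### B.5 Proof of Theorem 2

Work on $\mathcal E$ and let $\tau=\sum_{j\ge1}|I_j|$, so that $I_0=\{\tau+1,\dots,T\}$. For $j\ge1$ and $t\in I_j$, we have $g_t>4^{j-1}\epsilon_0$. Hence
$$
r_t\le\frac{(r_t+g_t)^2}{4^{j-1}\epsilon_0}\qquad\text{and}\qquad1\le\frac{(r_t+g_t)^2}{4^{j-1}\epsilon_0^2}.
$$
Summing these inequalities and applying Lemma 5 gives
$$
R_\tau\le\frac{\alpha^2dU}{\epsilon_0}=\alpha\sqrt{dT},\qquad\tau\le\frac{\alpha^2dU}{\epsilon_0^2}=\frac TU\le\frac T2 .
$$
This proves (i). Since $\ell_0\le CL$, we can choose $C_0$ so that $2d\ell_0+4(z+1)\le C_0^2(dL+z)$. Parts (ii) and (iii) are then Lemma 3(b) and (a) with $j=0$. ∎

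## C Regret of $\alpha$-LinUCB

### C.1 Proof of Theorem 1

Work on the event of Theorem 2. The first $\tau$ rounds contribute at most $\alpha\sqrt{dT}$.

Consider the later rounds with $w_t\le1$. For these, $w_t^2\le2\log(1+w_t^2)$. By Lemma 2(a), Theorem 2(ii)–(iii) and Cauchy–Schwarz, they contribute at most
$$
2\alpha K(1\vee b/\alpha)\Big(2T\sum_{t=\tau+1}^T\log(1+w_t^2)\Big)^{1/2}\le C\alpha K(1\vee b/\alpha)\sqrt{dTL}.
$$

It remains to count the rounds with $w_t>1$, which is a standard argument (see Lattimore and Szepesvári, 2020, Chapter 19). Let there be $n$ of them. If $\lambda_0\ge1$, then $n=0$. Otherwise, form the ridge design from these rounds alone. It is dominated by $V_t$ at each time, so each of the $n$ updates at least doubles its determinant. Its final trace is at most $d\lambda_0+n$. With $u=n/d$, it follows that
$$
2^u\le1+\frac u{\lambda_0}\le\frac{1+u}{\lambda_0}\le\frac{2^{1+u/2}}{\lambda_0}.
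$$
So $n\le2d\log_2(2/\lambda_0)$. Each such round has regret at most $2S$. Adding the three contributions proves the theorem. ∎

### C.2 Proof of Corollary 1

Write $L(z)$ and $b(z)$ for the quantities in (6) at $\delta=e^{-z}$. Then
$$
L(z)\le L_0+\tfrac12\log(1+z/d)\le L_0+\frac z{2d}\le(1+z)L_0 .
$$
If $f$ is continuous and increasing, and $\mathbb P(R_T>f(z))\le e^{-z}$ for all $z>0$, then $\mathbb E R_T\le\int_0^\infty f(z)e^{-z}\,dz$. We exhibit such an $f$ in each case.

(a) We have $b(z)\le C\sqrt{1+z}\,(\mu\sqrt{dL_0}+\sqrt{\lambda_0}S)$, and $K(1\vee s)\le1+\kappa s^p$ for all $s\ge0$. By Theorem 1, we may take $f(z)$ to be $C(1+z)^{(p+1)/2}$ times the claimed bound.

(b) Take $C_2=1\vee3C_0$. Then $L_0\le\log(16\kappa D)\le3\Lambda$, so
$$
b(z)\le C_0\mu\sqrt{3d\Lambda+2z}+\sqrt{\lambda_0}S .
$$
For $z\le2\Lambda$ this is at most $\alpha$, and the factor $K$ in Theorem 1 equals one. For $z>2\Lambda$ we have $b(z)\le\alpha\sqrt{1+z}$ and $\kappa\le e^{z/2}$. In both cases,
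$$
K(1\vee b(z)/\alpha)\le e^{z/2}(1+z)^{p/2}.
$$
We may therefore take $f(z)=C\alpha\sqrt{dT\Lambda}\,e^{z/2}(1+z)^{(p+1)/2}$. ∎

### C.3 Proof of Proposition 3

Here $\kappa=1$ and $p=D=2$. The upper bound follows from Corollary 1(a), since $L_0\le C$.

For the lower bound, work on the event of Theorem 2 with $\delta=\frac12$. Then $L\le C$ and $b\le C\alpha$. By Lemma 2(b), $g_T\le g_t\le C\alpha w_t$ for $\tau<t\le T$. There are at least $T/2$ such rounds. Squaring, summing and using Theorem 2(iii) with $w_t\le1$, we get
$$
g_T\le C\alpha\sqrt{d/T}\le S,
$$
where the last step uses the condition on $T$.

Let $\lambda$ be the smallest eigenvalue of $V_T$, and let $v$ be a corresponding eigenvector with $\|v\|_2^2=\alpha^2/\lambda$. Then
$$
(S+g_T)^2\ge\max_\pm\|\theta^\star\pm v\|_2^2\ge S^2+\frac{\alpha^2}\lambda .
$$
Hence $\lambda\ge\alpha^2/(3Sg_T)\ge c(\alpha/S)\sqrt{T/d}$. Since $\alpha\ge S$, this is at least $2$ once the constant in the condition on $T$ is large enough.

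Let $P$ be the orthogonal projection onto $(\theta^\star)^\perp$. Since $\|x_t\|_2\le1$, we have $r_t\ge\frac S2\|x_t-\theta^\star/S\|_2^2\ge\frac S2\|Px_t\|_2^2$. Therefore
$$
R_T\ge\frac S2\operatorname{tr}\big(P(V_T-I)\big)\ge\frac S2(d-1)(\lambda-1)\ge\frac{Sd\lambda}8\ge c\,\alpha\sqrt{dT}.
$$
This holds with probability at least $\frac12$, and $R_T\ge0$ always, so the lower bound on $\mathbb E R_T$ follows. ∎
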